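# A SHORT CONVERGENCE PROOF FOR AN EXPLICIT ITERATIVE METHOD FOR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Chen, Fan and Xu (Fixed Point Theory 11 (2010), 225-236) for finitely many monotone equilibrium problems and a nonexpansive mapping with a common solution in a Hilbert space. One averaging argument replaces asymptotic regularity and the demiclosedness principle. The resolvent parameters need only be bounded away from zero; the other hypotheses are unchanged.

**Key Words and Phrases:** Equilibrium problem, nonexpansive mapping, viscosity approximation, Banach limit, variational inequality.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem [4] for a bifunction $G:C\times C\to\mathbb R$ asks for a point of the set

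$$\mathrm{EP}(G):=\{x\in C: G(x,y)\ge 0 \text{ for all } y\in C\}. \tag{1.1}$$

The customary hypotheses are that, for all $x,y,z\in C$,

$(A_1)$ $G(x,x)=0$;

$(A_2)$ $G(x,y)+G(y,x)\le 0$;

$(A_3)$ $\limsup_{t\downarrow 0}G(tz+(1-t)x,y)\le G(x,y)$;

$(A_4)$ $G(x,\cdot)$ is convex and lower semicontinuous.

Given such bifunctions $G_1,\dots,G_N$ and a nonexpansive (that is, 1-Lipschitz) mapping $W:C\to C$ with fixed point set $Fix(W)$, one seeks a point of

$$F:=\Big(\bigcap_{j=1}^N \mathrm{EP}(G_j)\Big)\cap Fix(W), \tag{1.2}$$

which is assumed nonempty. Let $S^j_r$, $r>0$, be the resolvents of $G_j$ (see Lemma 2.2). Starting from an implicit scheme of Colao et al. [8], Chen, Fan and Xu [7] studied the algorithm

$$x_{n+1}=\alpha_n f(x_n)+(1-\alpha_n)WS^1_{r_{1,n}}S^2_{r_{2,n}}\cdots S^N_{r_{N,n}}x_n, \tag{1.3}$$

where $x_0\in C$, $f:C\to C$ is a contraction, $\alpha_n\in[0,1]$ and $r_{j,n}>0$. Their Theorem 3.5 states that $\{x_n\}$ converges in norm to the fixed point of $P_Ff$, with $P_F$ the metric projection onto $F$, provided that

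$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n|\alpha_{n+1}-\alpha_n|<\infty \tag{1.4}$$

and

$$\sum_n|r_{j,n+1}-r_{j,n}|<\infty,\qquad \lim_{n\to\infty} r_{j,n}>0\qquad(1\le j\le N). \tag{1.5}$$

The case $N=1$ is due to S. Takahashi and W. Takahashi [13].

The proofs known to us follow the plan of Wittmann [15] and Xu [17]. One estimates how the resolvents vary with their parameters, and applies a lemma on recursive inequalities to obtain asymptotic regularity, $\|x_{n+1}-x_n\|\to0$. One then shows that the iterates are approximate fixed points, locates their weak cluster points by demiclosedness, and applies the lemma a second time. The most economical version we know uses a general theorem on sequences of nonexpansive mappings: that of Chancelier [6], or that of Aoyama et al. [2] (see also [1, Theorem 2.5]) together with Suzuki's reduction to constant $f$ [12]. The parameter estimate is then still required, and the proof of asymptotic regularity has moved into the cited theorem.

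Our aim is a proof that needs no parameter estimate, no asymptotic regularity and no demiclosedness principle. The distance from $x_n$ to the expected limit is controlled by a *linear* functional of the iterates, so it is enough to place an *average* of the iterates in $F$. We use a shift-invariant average, for which $\{x_n\}$ and $\{x_{n+1}\}$ are automatically interchangeable. As a by-product, (1.5) can be replaced by the weaker condition

$$\inf_n r_{j,n}>0\qquad(1\le j\le N). \tag{1.6}$$

Beyond textbook functional analysis, we quote only the existence of the resolvents, which is needed to define (1.3).

The idea that averages of an orbit produce a fixed point is Baillon's [3], and we use it in the invariant-mean form of Takahashi [14]. Weights of small total variation go back to Lorentz [10] and, for nonexpansive mappings, to Brézis and Browder [5]. Shioji and Takahashi [11] applied Banach limits to Halpern's iteration, but relied on asymptotic regularity to pass from Banach limits to an upper limit. Lemma 2.3 below, a variant of the usual recursion lemma (cf. [16]), is what makes that step unnecessary.

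## 2. Preliminaries

For a nonempty closed convex set $K\subset H$, the projection $P_K$ is nonexpansive, and $P_Kx$ is the only point $p\in K$ with $\langle x-p,y-p\rangle\le0$ for all $y\in K$. The fixed point set of a nonexpansive mapping on a closed convex subset of $H$ is closed and convex.

In the next two lemmas, $G$ satisfies $(A_1)$-$(A_4)$.

**Lemma 2.1.** (Blum and Oettli [4].) *For every $x\in H$ and $r>0$, some $u\in C$ satisfies*

$$G(u,q)+\frac1r\langle q-u,u-x\rangle\ge0\quad\text{for all } q\in C. \tag{2.1}$$

**Lemma 2.2.** (cf. [9, 13].) *The point $u$ in (2.1) is unique. Denoting it by $S_rx$, we have, for $x,y\in H$ and $r,s>0$:*

(a) $\displaystyle\Big\langle S_rx-S_sy,\ \frac{x-S_rx}{r}-\frac{y-S_sy}{s}\Big\rangle\ge0$;

(b) $\|S_rx-S_ry\|^2+\|(x-S_rx)-(y-S_ry)\|^2\le\|x-y\|^2$;

(c) $Fix(S_r)=\mathrm{EP}(G)$.

*Proof.* Take any solutions of (2.1) for the data $(x,r)$ and $(y,s)$, use each as the point $q$ for the other, and add. By $(A_2)$, this gives (a) for these solutions. For $r=s$, it says that the two vectors on the left of (b), whose sum is $x-y$, have a nonnegative inner product. This proves (b) and, with $x=y$, uniqueness. Finally, $u=x$ solves (2.1) exactly when $x\in \mathrm{EP}(G)$. □

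A *Banach limit* is a positive linear functional $\mu$ on $\ell^\infty$ such that $\mu(1)=1$ and $\mu(c_{n+1})=\mu(c_n)$ for every $c\in\ell^\infty$. It extends the ordinary limit, and $(\mu(c_n))^2\le\mu(c_n^2)$ by the Cauchy-Schwarz inequality.

If $\{x_n\}\subset C$ is bounded, the Riesz representation theorem gives a point $z\in H$, its *$\mu$-mean*, such that $\mu\langle x_n,h\rangle=\langle z,h\rangle$ for all $h\in H$. Hence, for every $y\in H$,

$$\mu\langle x_n-y,z-y\rangle=\|z-y\|^2, \tag{2.2}$$

$$\mu\|x_n-y\|^2=\mu\|x_n-z\|^2+\|z-y\|^2. \tag{2.3}$$

For $y=P_Cz$ the left side of (2.2) is nonpositive, so $z\in C$.

**Lemma 2.3.** *Let $\{\beta_n\}\subset[0,1]$ satisfy $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$. If $\{a_n\}$ and $\{b_n\}$ are bounded real sequences with*

$$a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n\quad\text{for all } n, \tag{2.4}$$

*then $\limsup_{n\to\infty} a_n\le\mu(b_n)$ for some Banach limit $\mu$.*

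*Proof.* Let $L=\limsup a_n$ and fix $m\ge1$. Since $\sum\beta_i=\infty$, we can choose $n>m$ with $\prod_{i=m}^{n-1}(1-\beta_i)\le1/m$ and $a_n\ge L-1/m$. Put $\pi_n=1$ and, for $m\le k<n$,

$$\pi_k=\prod_{i=k}^{n-1}(1-\beta_i),\qquad w_k=\pi_{k+1}-\pi_k=\beta_k\pi_{k+1}.$$

Then $\mu_m(c):=\sum_{k=m}^{n-1}w_kc_k$ is a positive functional on $\ell^\infty$ with $1-1/m\le\mu_m(1)\le1$. Iterating (2.4) gives

$$L-1/m\le a_n\le\pi_ma_m+\mu_m(b)\le \|a\|_\infty/m+\mu_m(b). \tag{2.5}$$

Next, $w_k-w_{k-1}=(\beta_k-\beta_{k-1})\pi_{k+1}+\beta_{k-1}w_k$ for $m<k<n$. Summation by parts therefore yields

$$\begin{aligned}
\Big|\sum_{k=m}^{n-1}w_k(c_k-c_{k+1})\Big|
&\le\|c\|_\infty\Big(w_m+w_{n-1}+\sum_{k=m+1}^{n-1}|w_k-w_{k-1}|\Big)\\
&\le\|c\|_\infty\Big(3\sup_{k\ge m}\beta_k+\sum_{k\ge m}|\beta_{k+1}-\beta_k|\Big),
\end{aligned}\tag{2.6}$$

which tends to $0$ as $m\to\infty$. By the Banach-Alaoglu theorem, $\{\mu_m\}$ has a weak\* cluster point $\mu$. It is positive, $\mu(1)=1$, and it is shift invariant by (2.6). By (2.5), $L\le\mu(b)$. □

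## 3. Convergence of the Explicit Iterative Method

In the next two lemmas the data are as in Section 1, with $F\neq\emptyset$, and (1.4) and (1.6) hold. Let $\alpha\in[0,1)$ be a Lipschitz constant of $f$.

By Lemma 2.2(b) and (c), $F$ is closed and convex. The contraction $P_Ff:C\to C$ has a unique fixed point $x^*$. By the characterization of $P_F$, this is also the unique solution of the variational inequality

$$x^*\in F,\qquad\langle (I-f)x^*,x-x^*\rangle\ge0\quad\text{for all } x\in F. \tag{3.1}$$

Put $v=f(x^*)-x^*$ and $\beta_n=(1-\alpha)\alpha_n$. Name the intermediate points of (1.3) by

$$u_n^{N+1}=x_n,\qquad u_n^j=S^j_{r_{j,n}}u_n^{j+1}\quad(j=N,\dots,1),$$

so that $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Wu_n^1$. Lemma 2.2(b) with $y=x^*$ gives

$$\|u_n^j-x^*\|^2+\|u_n^{j+1}-u_n^j\|^2\le\|u_n^{j+1}-x^*\|^2.$$

Summing over $j$ and using $\|Wu_n^1-x^*\|\le\|u_n^1-x^*\|$, we obtain

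$$\|Wu_n^1-x^*\|^2+\sum_{j=1}^N\|u_n^{j+1}-u_n^j\|^2\le\|x_n-x^*\|^2. \tag{3.2}$$

The first lemma is the standard estimate for viscosity methods (cf. [17]).

**Lemma 3.1.** *The sequences $\{x_n\}$, $\{f(x_n)\}$, $\{u_n^j\}$ and $\{Wu_n^1\}$ are bounded, and*

$$\|x_{n+1}-x^*\|^2\le(1-\beta_n)\|x_n-x^*\|^2+2\alpha_n\langle v,x_{n+1}-x^*\rangle. \tag{3.3}$$

*Proof.* By (3.2),

$$\begin{aligned}
\|x_{n+1}-x^*-\alpha_nv\|&=\|\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(Wu_n^1-x^*)\|\\
&\le(1-\beta_n)\|x_n-x^*\|.
\end{aligned}$$

Squaring and expanding the left side gives (3.3). The triangle inequality gives

$$\|x_{n+1}-x^*\|\le(1-\beta_n)\|x_n-x^*\|+\beta_n\frac{\|v\|}{1-\alpha},$$

so $\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\|v\|/(1-\alpha)\}$ for all $n$. The other sequences are then bounded by (3.2) and the Lipschitz continuity of $f$. □

**Lemma 3.2.** *For every Banach limit $\mu$, the $\mu$-mean $z$ of $\{x_n\}$ belongs to $F$.*

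*Proof.* Since $x_{n+1}-Wu_n^1=\alpha_n(f(x_n)-Wu_n^1)\to0$, shift invariance gives

$$\mu\|Wu_n^1-y\|^2=\mu\|x_n-y\|^2\quad\text{for all } y\in H. \tag{3.4}$$

Apply $\mu$ to (3.2) and use (3.4) with $y=x^*$. We get $\mu\|u_n^{j+1}-u_n^j\|^2=0$ for each $j$, and hence

$$\mu\|u_n^{j+1}-u_n^j\|=0,\qquad \mu\|u_n^j-x_n\|=0\qquad(1\le j\le N). \tag{3.5}$$

Thus, under $\mu$, we may replace $u_n^j$ by $x_n$ in any real function that is Lipschitz on bounded sets. In particular, by (3.4),

$$\mu\|x_n-Wz\|^2=\mu\|Wu_n^1-Wz\|^2\le\mu\|u_n^1-z\|^2=\mu\|x_n-z\|^2.$$

By (2.3), this forces $Wz=z$.

Now fix $j$ and put $y=S^j_1z$. Lemma 2.2(a), applied to $S^j_{r_{j,n}}u_n^{j+1}$ and $S^j_1z$, gives

$$\langle u_n^j-y,z-y\rangle\le\frac1{r_{j,n}}\langle u_n^j-y,u_n^{j+1}-u_n^j\rangle\le M\|u_n^{j+1}-u_n^j\|,$$

where $M=\sup_n\|u_n^j-y\|/r_{j,n}$ is finite by (1.6). Applying $\mu$ and using (3.5) and (2.2), we find $\|z-y\|^2\le0$. Thus $z\in Fix(S_1^j)=\mathrm{EP}(G_j)$. □

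The main result follows at once. Since (1.5) implies (1.6), it contains [7, Theorem 3.5].

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Suppose that $G_1,\dots,G_N:C\times C\to\mathbb R$ satisfy $(A_1)$-$(A_4)$, that $W:C\to C$ is nonexpansive, that the set $F$ in (1.2) is nonempty, and that $f:C\to C$ is a contraction. If $\{\alpha_n\}\subset[0,1]$ satisfies (1.4) and $\{r_{j,n}\}$ satisfies (1.6), then for every $x_0\in C$ the sequence (1.3) converges in norm to the unique solution $x^*$ of (3.1), that is, to the unique fixed point of $P_Ff$.*

*Proof.* By Lemma 3.1, we may apply Lemma 2.3 to

$$a_n=\|x_n-x^*\|^2,\qquad b_n=\frac{2}{1-\alpha}\langle v,x_{n+1}-x^*\rangle.$$

Let $\mu$ be the resulting Banach limit and $z$ the $\mu$-mean of $\{x_n\}$. Then $z\in F$ by Lemma 3.2, so (3.1) gives

$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le\mu(b_n)=\frac2{1-\alpha}\langle f(x^*)-x^*,z-x^*\rangle\le0.\qquad\square$$

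Taking $N=1$ gives the theorem of [13], for self-mappings of $C$, without its hypothesis $\sum|r_{n+1}-r_n|<\infty$.

**Corollary 3.4.** *Suppose that $G$ satisfies $(A_1)$-$(A_4)$, that $W:C\to C$ is nonexpansive with $\mathrm{EP}(G)\cap Fix(W)\ne\emptyset$, and that $f:C\to C$ is a contraction. If $\{\alpha_n\}\subset[0,1]$ satisfies (1.4) and $\inf_n r_n>0$, then for every $x_0\in C$ the iteration*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)WS_{r_n}x_n$$

*converges in norm to the fixed point of $P_{\mathrm{EP}(G)\cap Fix(W)}f$.*
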